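# For bounded least squares, dimension and norm multiply in the minimax risk, and every ERM adds a logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax excess risk of linear predictors under the square loss, for inputs and labels bounded by one and a comparator of norm at most $b\ge1$. With $n$ samples in dimension $d$, it has order $\min\{1,\ b/\sqrt n,\ db^2/n\}$. This closes a gap, as large as a factor $d$, that has been open since the lower bound of Shamir (2015). We also find the dependence on the noise level, and the worst case risk of every empirical risk minimizer. Without noise, the minimum norm solution is exactly minimax among interpolants. For targets of unit norm its worst case risk is $(\frac14+o(1))\ln(\min\{n,d\})/n$, so no interpolating linear predictor matches ridge regression.

## 1 Introduction

How well can a linear predictor be learned if the data are only known to be bounded? Suppose that $\|x\|\le1$ and $|y|\le1$, and that we compete with all $w\in\mathbb R^d$ of norm at most $b$. For large $n$, Shamir (2015) proved a lower bound of order $(d+b^2)/n$ on the excess risk, and conjectured that empirical risk minimization (ERM) attains it. The known upper bound has order $db^2/n$. Vaškevičius and Zhivotovskiy (2023) refuted the conjecture by showing that ERM can have excess risk $d^{3/2}/n$ when $b\asymp\sqrt d$. For this value of $b$, the risk of ERM was thus placed between $d^{3/2}/n$ and $d^2/n$. The risk of the best algorithm returning a linear predictor was placed between $d/n$ and $d^2/n$.

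A second question concerns noiseless data, where ERM has many solutions. The same authors showed that *some* solution has risk of order $b^2\ln n/n$, while ridge regression achieves $b^2/n$. They noted that other solutions might avoid the logarithm. The natural candidate is the minimum norm interpolant, which does achieve the faster rate on average over sample sizes (Liang and Recht, 2023). In this paper we answer both questions.

**Our Contributions:**

- We find the minimax excess risk of linear predictors, up to absolute constants, for all $n,d\ge2$, all $b\ge1$ and all noise levels. In the example above it is $d^2/n$ once $n\ge d^3$.
- We find the worst case excess risk of ERM in the same range. Its order does not depend on how a minimizer is selected, and it always contains the logarithmic term.
- For noiseless problems we show that minimum norm is the best selection rule, and we compute the sharp constant in its risk. An unbounded loss relative to ridge regression occurs even for the Gaussian kernel.

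**Organization:** Section 2 sets up the problem, and Section 3 derives upper bounds from leave-one-out stability. Section 4 contains the main results and the proofs of the lower bounds. Section 5 compares them with earlier work, and Section 6 concludes. The appendices treat the sharp upper bound and kernels.

## 2 Bounded Least Squares and Empirical Risk Minimization

Let $Z=\{(x,y)\in\mathbb R^d\times\mathbb R:\|x\|\le1,\ |y|\le1\}$. The training set $S=(z_i)_{i=1}^n$ is drawn i.i.d. from an unknown distribution $\mu$ on $Z$. The loss, the expected risk and the empirical risk are
$$V(w,z)=(y-\langle w,x\rangle)^2,\qquad I[w]=\mathbb E_zV(w,z),\qquad I_S[w]=\frac1{|S|}\sum_iV(w,z_i).$$
We write $\mathcal H_b=\{w:\|w\|\le b\}$ and let $w^*$ minimize $I$ over $\mathcal H_b$. For $\sigma\in[0,1]$, let $\mathcal P(b,\sigma)$ be the set of distributions on $Z$ with $I[w^*]\le\sigma^2$. Since $I[0]\le1$, the choice $\sigma=1$ imposes no restriction.

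An *algorithm* $A$ is a measurable, possibly randomized map $S\mapsto w_S\in\mathbb R^d$. It may depend on $b$ and $\sigma$. Its worst case excess risk is
$$\mathcal E(A)=\sup_{\mu\in\mathcal P(b,\sigma)}\big(\mathbb E\,I[w_S]-I[w^*]\big).$$
We call $A$ an *ERM* if $w_S$ always minimizes $I_S$ over $\mathcal H_b$. Throughout the paper $n,d\ge2$ and $b\ge1$, and we set
$$u=\min\{d,\ \sigma\sqrt n/b\},\qquad D=\min\{n,d\}.$$
The symbol $\asymp$ hides absolute constants only.

**Remark 1 (Units).** The case $\|x\|\le\kappa$, $|y|\le M$, $\|w\|\le B$ reduces to ours with $b=\kappa B/M$, all risks being multiplied by $M^2$. The gap described in the introduction arises only for large $b$.

### 2.1 Noiseless Problems and the Minimum Norm Solution

If $\mu\in\mathcal P(b,0)$, then $y=\langle w^*,x\rangle$ almost surely, and
$$I[w]=\|w-w^*\|_\Sigma^2,\qquad\text{where }\Sigma=\mathbb E\,xx^\top\text{ and }\|v\|_\Sigma^2=v^\top\Sigma v.$$
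An algorithm is *interpolating* if $I_S[w_S]=0$ whenever some element of $\mathcal H_b$ has zero empirical risk. Every ERM is interpolating.

Let $P$ be the orthogonal projection onto the span of the training inputs. The interpolants are the vectors
$$w_S^\dagger+h,\qquad\text{where }w_S^\dagger=Pw^*\text{ and }Ph=0. \tag{1}$$
The minimum norm solution $w_S^\dagger$ lies in $\mathcal H_b$, so it is an empirical risk minimizer.

**Remark 2 (Kernels and gradient descent).** If $x$ is a feature vector in a reproducing kernel Hilbert space, $w_S^\dagger$ is the kernel ridgeless estimator. It is also the limit of gradient descent on $I_S$, started at zero with a small enough step size.

## 3 Risk Bounds via Stability

The bounds in this section are known up to constants (see Section 5). We prove them in the form that we need. Fix $\lambda\ge1$ and let $w_S^\lambda$ minimize
$$J_S(w)=\sum_iV(w,z_i)+\lambda\|w\|^2\qquad\text{over }\mathcal H_b.$$
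In this section only, $S$ has $n+1$ points, and $S_i$ is $S$ without $z_i$. The average cross-validation leave-one-out ($\mathrm{CV}_{loo}$) stability is
$$\beta_{CV}=\frac1{n+1}\sum_i\mathbb E\big[V(w^\lambda_{S_i},z_i)-V(w^\lambda_S,z_i)\big].$$
For ERM this quantity bounds the excess risk (Mukherjee et al., 2006; Rangamani, Rosasco and Poggio, 2020). The penalty adds one term.

**Lemma 3 (Excess risk and stability).** $\ \mathbb E\,I[w^\lambda_{S_i}]-I[w^*]\le\beta_{CV}+\lambda b^2/n$.

*Proof.* Since $z_i$ is independent of $S_i$, we have $\mathbb E\,I[w^\lambda_{S_i}]=\beta_{CV}+\mathbb E\,I_S[w_S^\lambda]$. The inequality $J_S(w_S^\lambda)\le J_S(w^*)$ gives
$$\mathbb E\,I_S[w_S^\lambda]\le I[w^*]+\lambda b^2/n, \tag{2}$$
which completes the proof. ∎

**Lemma 4 (Stability of the penalized solution).** For $\mu\in\mathcal P(b,\sigma)$,
$$\beta_{CV}\le\min\Big\{\frac{3\sigma^2}{\lambda}+\frac{3b^2}n,\ \frac{24\,db^2}{n}\Big\}.$$

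*Proof.* Put $H=\lambda\mathbf I+\sum_jx_jx_j^\top$, $H_i=H-x_ix_i^\top$ and $\ell_i=x_i^\top H_i^{-1}x_i$. Then $\ell_i\le1/\lambda\le1$. Let $\delta=w_S^\lambda-w^\lambda_{S_i}$ and $r_i=y_i-\langle w_S^\lambda,x_i\rangle$.

The optimality conditions give $\langle\nabla J_S(w^\lambda_S),\delta\rangle\le0\le\langle\nabla J_{S_i}(w^\lambda_{S_i}),\delta\rangle$. Subtracting yields $\delta^\top H_i\delta\le r_i\langle x_i,\delta\rangle$. By Cauchy–Schwarz, $\langle x_i,\delta\rangle^2\le\ell_i\,\delta^\top H_i\delta$, so $|\langle x_i,\delta\rangle|\le\ell_i|r_i|$. Hence
$$V(w^\lambda_{S_i},z_i)-V(w^\lambda_S,z_i)\le\big((1+\ell_i)^2-1\big)r_i^2\le3\ell_ir_i^2.$$

The first bound follows from $\ell_i\le1/\lambda$ and (2). For the second, the rank one update formula gives $x_i^\top H^{-1}x_i=\ell_i/(1+\ell_i)\ge\ell_i/2$. Therefore $\sum_i\ell_i\le2d$. Finally, $|r_i|\le1+b\le2b$. ∎

## 4 Worst Case Risk of Linear Predictors

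We now show that no algorithm improves on these stability bounds, apart from the trivial bound given by the zero predictor. We also show that ERM does not always attain them.

**Theorem 5 (Main Theorem).** Let $n,d\ge2$, $b\ge1$ and $\sigma\in[0,1]$, and put $\psi=\min\{1,\ (1+u)b^2/n\}$.

(i) Every algorithm satisfies $\mathcal E(A)\ge\psi/600$. Some algorithm with values in $\mathcal H_b$ satisfies $\mathcal E(A)\le25\,\psi$.

(ii) Every ERM, however it selects among minimizers, satisfies
$$\mathcal E(A)\asymp\frac{(\ln D+u)\,b^2}{n}.$$

Taking $\sigma=1$ and restoring the units of Remark 1 answers the first question of the introduction.

**Corollary 6.** Assume only that $\|x\|\le\kappa$ and $|y|\le M$, and let $\kappa B\ge M$. The minimax excess risk of linear predictors, relative to the ball of radius $B$, has order
$$\min\Big\{M^2,\ \frac{\kappa BM}{\sqrt n},\ \frac{d\,\kappa^2B^2}{n}\Big\}.$$
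This holds whether or not the output is required to lie in the ball.

For noiseless problems we can identify the best ERM and its constant.

**Theorem 7.** Let $\sigma=0$. For every $n,d,b$, the minimum norm solution minimizes $\mathcal E$ among all interpolating algorithms. For $b=1$, as $D\to\infty$,
$$\mathcal E(w^\dagger)=\Big(\frac14+o(1)\Big)\frac{\ln D}{n}.$$

**Remark 8 (Comparison with ridge regression).** For $\sigma=0$ and $\lambda=1$, Lemmas 3 and 4 bound the risk by $4b^2/n$, and the proof of this bound works in any Hilbert space. On noiseless data the unconstrained minimizer of $J_S$ has norm at most $\|w^*\|$, so the estimator is ordinary ridge regression. Appendix B shows that kernel interpolation has no dimension-free bound of order $b^2/n$, even for the Gaussian kernel.

### 4.1 Key lemmas

The first lemma produces the product of dimension and squared norm.

**Lemma 9.** Let $1\le a\le b$, and let $1\le k\le d-1$ be an integer with $ka\le\sqrt n$. For every algorithm there is a distribution on $Z$ such that
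$$I[w^*]\le\frac{k(k-1)a^2}{32\,n}\qquad\text{and}\qquad\mathbb E\,I[w_S]-I[w^*]\ge\frac{ka^2}{200\,n}.$$

The second lemma reduces all interpolating algorithms to one. For an orthogonal matrix $O$, let $\mu_O$ be the law of $(Ox,y)$ when $(x,y)\sim\mu$.

**Lemma 10.** Let $\mu\in\mathcal P(b,0)$, let $A$ be interpolating, and let $O$ be Haar distributed on the orthogonal group. The expected risk of $A$ under $\mu_O$, averaged over $O$, is at least the expected risk of $w^\dagger_S$ under $\mu$.

*Proof.* Condition on $S\sim\mu^n$ and on the random seed of $A$. Let $OS$ be the sample with transformed inputs. The risk of $A(OS)$ under $\mu_O$ is $\|O^\top A(OS)-w^*\|^2_\Sigma$. The vector $O^\top A(OS)$ interpolates $S$, so by (1) it equals $w_S^\dagger+h(O)$ with $Ph(O)=0$.

The reflection $F=2P-\mathbf I$ fixes every training input, so $A(OFS)=A(OS)$. Consequently $h(OF)=-h(O)$. Since $OF$ and $O$ have the same law, the parallelogram identity gives
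$$\mathbb E_O\|w_S^\dagger+h(O)-w^*\|_\Sigma^2=\|w_S^\dagger-w^*\|_\Sigma^2+\mathbb E_O\|h(O)\|_\Sigma^2.$$
Taking expectations proves the claim. ∎

The third lemma turns one small eigenvalue of a Gram matrix into prediction error on the points left out of the sample.

**Lemma 11.** Let $x_1,\dots,x_N$ be linearly independent vectors in a Hilbert space, with Gram matrix $\mathbf K$. Suppose that $\mathbf Ks=\varepsilon s$ for some $s\in\{\pm1\}^N$ and $0<\varepsilon<1$. Put $\pi=1-\varepsilon^{1/n}$, assume $N\pi\le1$, and define the unit vector
$$v=(N\varepsilon)^{-1/2}\sum_js_jx_j.$$
Make $n$ independent draws. Each draw selects $x_j$ with probability $\pi$, for every $j$, and selects nothing otherwise. Let $q$ be the component of $v$ orthogonal to the selected vectors, and let $R=\sum_{j=1}^N\langle q,x_j\rangle^2$. Then
$$\mathbb E\,R\ge\big(1+\operatorname{tr}(\mathbf K^{-1})/N\big)^{-2}.$$

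The last lemma is the matching upper bound. It is proved in Appendix A.

**Lemma 12.** For every $\mu\in\mathcal P(1,0)$ and all $\Lambda,\theta\ge1$,
$$n\,\mathbb E\,I[w_S^\dagger]\le\Lambda+\frac1{1-e^{-\theta}}\Big[\Big(\frac14+\frac1\Lambda\Big)\ln(D+1)+1+\frac{\ln D+\Lambda e^{\theta^2}}{\theta}\Big].$$

### 4.2 Proof of Lemma 9

A frequent input of small norm forces one coefficient to have order $a$. On rare inputs of unit norm, this coefficient acts as noise of size $a$ for the estimation of $k$ other coefficients.

**The distributions.** Let $e_0,\dots,e_k$ be orthonormal and write $w_j=\langle w,e_j\rangle$. Put
$$\tau=k^{-1/2},\qquad p=\frac{k^2}{4n}\le\frac1{4a^2}\le\frac14.$$
For $s\in\{\pm1\}^k$, define a distribution $\mu_s$ on $Z$ as follows.

- With probability $1-p$, set $x=e_0/a$ and $y=1/2$.
- With probability $p$, draw $j$ uniformly from $\{1,\dots,k\}$ and a sign $\eta$ with mean $\tau s_j$. Set $x=(e_0+\eta e_j)/\sqrt2$ and $y=0$.

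Completing the square, the risk under $\mu_s$ is
$$I[w]=c_1\Big(w_0-\frac a2\Big)^2+c_2w_0^2+\frac p{2k}\sum_{j=1}^k(w_j+\tau s_jw_0)^2,$$
where
$$c_1=\frac{1-p}{a^2}\ge\frac3{4a^2},\qquad c_2=\frac{p(1-\tau^2)}2=\frac{k(k-1)}{8n}\le\frac1{8a^2}.$$

Let $c=c_1+c_2$ and $t=ac_1/(2c)$. Then $3a/7\le t\le a/2$, and $t$ does not depend on $s$. The vector $t(e_0-\tau\sum_js_je_j)$ minimizes $I$ over $\mathbb R^d$. Its squared norm is $2t^2\le b^2$, so we may take it as $w^*$. Evaluating $I$ at the same vector with $a/2$ in place of $t$ gives $I[w^*]\le c_2a^2/4$, which is the first claim. Moreover, for all $w\in\mathbb R^d$,
$$I[w]-I[w^*]=c\,(w_0-t)^2+\frac p{2k}\sum_{j=1}^k(w_j+\tau s_jw_0)^2. \tag{3}$$

**Reduction to posterior variances.** Draw $s$ uniformly and then $S\sim\mu_s^n$. Condition on $S$ and on the seed of the algorithm, so that its output $w$ is fixed. The conditional mean of $(w_j+\tau s_jw_0)^2$ is at least $\tau^2w_0^2\operatorname{Var}(s_j\mid S)$. Since $p\tau^2/k=1/(4n)$, the conditional mean of (3) is at least
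$$c\,(w_0-t)^2+Gw_0^2,\qquad\text{where }G=\frac1{8n}\sum_{j=1}^k\operatorname{Var}(s_j\mid S).$$
The minimum over $w_0$ is $cGt^2/(c+G)$. We have $G\le k/(8n)\le1/(8a^2)\le c$, so this minimum is at least $Gt^2/2$.

**The signs remain uncertain.** Fix all signs except $s_j$, and let $Q_\pm$ be the mass functions of $S$ when $s_j=\pm1$. Given the other signs, the expected posterior variance of $s_j$ is
$$\sum_S\frac{2Q_+Q_-}{Q_++Q_-}\ \ge\ \Big(\sum_S\sqrt{Q_+Q_-}\Big)^2=\Big(1-\frac pk+\frac pk\sqrt{1-\tau^2}\Big)^{2n}\ge\Big(1-\frac1{4n}\Big)^{2n}\ge\frac12 .$$
The first step is Cauchy–Schwarz. Revealing the other signs can only reduce the expected posterior variance, so $\mathbb E\,G\ge k/(16n)$.

The excess risk, averaged over $s$, is therefore at least
$$\frac{kt^2}{32n}\ge\frac{9\,ka^2}{49\cdot32\,n}\ge\frac{ka^2}{200\,n}.$$
Some $\mu_s$ attains this bound. ∎

### 4.3 Proof of Lemma 11

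Let $U$ be the set of indices that are never selected. Each index belongs to $U$ with probability $(1-\pi)^n=\varepsilon$. Let $x_1^*,\dots,x_N^*$ be the dual basis of the span of the $x_j$. It satisfies $\langle x_i^*,x_j\rangle=\delta_{ij}$ and has Gram matrix $\mathbf K^{-1}$. Put $g=\sum_{j\in U}s_jx_j^*$.

The vector $g$ is orthogonal to the selected vectors, so $\langle q,g\rangle=\langle v,g\rangle=|U|/\sqrt{N\varepsilon}$. We also have
$$\|q\|^2=\langle q,v\rangle=(N\varepsilon)^{-1/2}\sum_{j\in U}s_j\langle q,x_j\rangle.$$
Applying Cauchy–Schwarz to these two identities gives
$$|U|^2\le N\varepsilon\,\|q\|^2\|g\|^2,\qquad\|q\|^4\le\frac{|U|\,R}{N\varepsilon}.$$
Together they imply $|U|^3\le N\varepsilon R\,\|g\|^4$, which also holds when $U$ is empty. Taking cube roots and using Hölder's inequality, we obtain
$$(N\varepsilon)^3=(\mathbb E|U|)^3\le N\varepsilon\,(\mathbb E R)\,\big(\mathbb E\|g\|^2\big)^2. \tag{4}$$

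Two distinct indices both lie in $U$ with probability $\varphi=(1-2\pi)^n\in[0,\varepsilon^2]$. (Take $\varphi=0$ if $N=1$.) Since $s^\top\mathbf K^{-1}s=N/\varepsilon$,
$$\mathbb E\|g\|^2=(\varepsilon-\varphi)\operatorname{tr}(\mathbf K^{-1})+\varphi\,s^\top\mathbf K^{-1}s\le\varepsilon\big(\operatorname{tr}(\mathbf K^{-1})+N\big).$$
Substituting this into (4) proves the lemma. ∎

### 4.4 Proofs of the theorems

**Proof of Theorem 5(i).** For the upper bound, the zero predictor has excess risk at most $1$. Now take $\lambda=1+u$ in Lemmas 3 and 4. If $u=\sigma\sqrt n/b$, then $\sigma^2/\lambda\le ub^2/n$, and the excess risk is at most $4(1+u)b^2/n$. If $u=d$, it is at most $25(1+u)b^2/n$. The better of the two algorithms gives the claim.

For the lower bound, suppose first that $b\le\sqrt n$. Apply Lemma 9 with $a=b$ and
$$k=\max\big\{1,\ \min\{d-1,\lfloor\sigma\sqrt n/b\rfloor\}\big\}.$$
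Then $kb\le\sqrt n$. The resulting distribution lies in $\mathcal P(b,\sigma)$, because $I[w^*]=0$ if $k=1$, and $I[w^*]\le k^2b^2/n\le\sigma^2$ otherwise. From $k\ge1$ and $k\ge u-1$ we get $3k\ge1+u$, which gives the bound $\psi/600$. If $b>\sqrt n$, the choice $a=\sqrt n$, $k=1$ gives a noiseless distribution with excess risk at least $1/200$. ∎

**Proof of Theorem 7.** The class $\mathcal P(b,0)$ is closed under $\mu\mapsto\mu_O$, so Lemma 10 proves the first statement. For the upper bound, divide the inequality of Lemma 12 by $\ln D$, let $D\to\infty$, and then let $\Lambda,\theta\to\infty$.

For the lower bound, let $D$ be large and set
$$N=\Big\lfloor\frac D{\ln^2D}\Big\rfloor,\qquad\varepsilon=\frac{\ln^3D}{D},\qquad\mathbf K=\mathbf I-\frac{1-\varepsilon}N\mathbf 1\mathbf 1^\top. \tag{5}$$
The matrix $\mathbf K$ has eigenvalue $\varepsilon$ on $\mathbf 1$, and all its other eigenvalues equal $1$. It is therefore the Gram matrix of $N\le d-1$ independent vectors of norm at most $1$. Since $N\varepsilon\to\infty$, we have $\operatorname{tr}(\mathbf K^{-1})/N\to1$. Since $\ln(1/\varepsilon)/n\to0$, the quantities in Lemma 11 satisfy
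$$\pi=(1+o(1))\frac{\ln D}n,\qquad N\pi\le\frac1{\ln D},\qquad\mathbb E R\ge\frac14-o(1),\qquad R\le\|\mathbf K\|\le1. \tag{6}$$

Give each $x_j$ mass $\pi$, put the remaining mass at $x=0$, and take $w^*=v$. Then $w^*-w_S^\dagger=q$, so $I[w_S^\dagger]=\pi R$. The lower bound follows from (6). ∎

**Proof of Theorem 5(ii).** For the upper bound we use Theorem 2.1 of Vaškevičius and Zhivotovskiy (2023). Let $T=\sum_{i=1}^nx_ix_i^\top$ and $\xi_n=y_n-\langle w^*,x_n\rangle$. That theorem states that, for inputs of norm at most $1$, every ERM over $\mathcal H_b$ and every $\lambda>0$ satisfy
$$\mathbb E\,I[w_S]-I[w^*]\le C\Big(\mathbb E\big[\xi_n^2\,x_n^\top(\lambda\mathbf I+T)^{-1}x_n\big]+\frac{(\lambda+\ln D)\,b^2}n\Big),$$
where $C$ is an absolute constant. The quadratic form is at most $1/\lambda$, and by exchangeability its mean is at most $d/n$. The first term is thus at most $\min\{\sigma^2/\lambda,\ 4db^2/n\}$. With $\lambda=1+u$ this is at most $4ub^2/n$, which gives the upper bound.

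For the lower bound we first show that every ERM has risk at least a constant times $b^2\ln D/n$ on $\mathcal P(b,0)\subseteq\mathcal P(b,\sigma)$. By Lemma 10 it suffices to consider $w_S^\dagger$. We must keep the labels bounded by $1$ however large $b$ is, so we modify the previous example.

Place the vectors $x_j$ of (5) orthogonally to a unit vector $e_0$, and give each of them mass $\pi$. Put the remaining mass at
$$x_0=\frac{e_0+v}{2b},$$
and take $w^*=be_0$. The label is $1/2$ at $x_0$ and $0$ elsewhere, so this distribution lies in $\mathcal P(b,0)$.

If $x_0$ is observed, a vector $w$ interpolates exactly when it is orthogonal to the observed $x_j$, $j\ge1$, and satisfies $\langle w,e_0+v\rangle=b$. Hence
$$w_S^\dagger=b\,\frac{e_0+q}{1+\|q\|^2},\qquad I[w_S^\dagger]\ge\frac{b^2}4\,\pi R. \tag{7}$$
The point $x_0$ is missed with probability $(N\pi)^n=o(1)$. By (6), $\mathbb E\,I[w_S^\dagger]\ge(\frac1{16}-o(1))\,b^2\ln D/n$. This settles all $D$ above an absolute constant.

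For the remaining $D\ge2$, use the same construction with $N=1$, a unit vector $x_1=v$, and $\pi=1/(2n)$. With probability at least $1/2$ only $x_0$ is observed, and then $R=1$. By (7) the expected risk is at least $b^2/(16n)$.

It remains to obtain the term $ub^2/n$. If $b\le\sqrt n$, then $ub^2/n\le1$, so $\psi\ge ub^2/n$ and part (i) applies. If $b>\sqrt n$, then $u<1\le2\ln D$, so the logarithmic term already dominates. ∎

## 5 Remarks and Related Work

The full lower bound of Shamir (2015) has order $\min\{1,\ b/\sqrt n,\ (d+b^2)/n\}$. Its term $b^2/n$ comes from a one-dimensional example with a frequent small input and a rare large one. Vaškevičius and Zhivotovskiy (2023) observed that ERM suffers when large residuals fall on points of high leverage. Lemma 9 combines these two ingredients with a hypercube of alternatives, as in Assouad's method. It raises their $d^{3/2}/n$ to $d^2/n$, and it applies to every algorithm.

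The upper bounds in Theorem 5 are not new. The rate $b^2/n+\sigma b/\sqrt n$ is due to Srebro, Sridharan and Tewari (2010). Stability proofs of the rate $db^2/n$ appear in Koren and Levy (2015) and Gonen and Shalev-Shwartz (2018). Our lower bound shows that these rates cannot be improved even when the labels are much smaller than $b$. In particular, for $\sigma=1$ and $n\ge b^2\ln^2D$, ERM is optimal among linear predictors, although at a larger rate than was conjectured.

The restriction to linear predictors matters. The nonlinear predictor of Forster and Warmuth (2002) has excess risk $O(d/n)$ for every $b$. Corollary 6 shows that for $n\ge d^2b^2$, insisting on a linear output multiplies this rate by $b^2$ in every dimension. The earlier lower bound gave only the factor $1+b^2/d$.

For noiseless data, Proposition 2.3 of Vaškevičius and Zhivotovskiy (2023) uses a coupon collector argument to show that some empirical risk minimizer loses a logarithm. With orthogonal inputs, however, the minimum norm solution has risk at most $b^2/n$. Lemma 11 uses nearly dependent inputs instead. An eigenvalue $\varepsilon$ keeps the target unresolved until only a fraction $\varepsilon$ of the support is unseen, which takes about $\ln(1/\varepsilon)$ draws per point. The resulting bound also shows that the averaging over sample sizes in telescoping arguments, such as that of Liang and Recht (2023), cannot be removed for the square loss.

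Rangamani, Rosasco and Poggio (2020) use the decomposition (1) to show that the minimum norm interpolant minimizes an upper bound on $\mathrm{CV}_{loo}$ stability. For noiseless data, the stability of an interpolating algorithm on $n+1$ points equals its risk on $n$ points. Lemma 10 combines (1) with a classical invariance argument of Hunt–Stein type, and gives optimality for the worst case stability itself. Other interpolants can do better when information about the covariance is available (Oravkin and Rebeschini, 2021).

## 6 Conclusions

Under boundedness alone, a linear predictor pays the squared norm of the comparator once per dimension, until the dimension-free rate takes over. Penalized least squares attains this rate whenever it improves on the zero predictor. Every ERM pays an additional $b^2\ln(\min\{n,d\})/n$, which dominates when the noise is small. Selecting the minimum norm solution is the best remedy available to an interpolating algorithm, and it does not remove the logarithm. Our results concern expected risk. We have not determined the optimal dependence on a confidence level, or the exact order of the worst case risk for the Gaussian kernel.

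## A Upper Bound for the Minimum Norm Solution

We prove Lemma 12. Let $T=\sum_{i=1}^nx_ix_i^\top$ and $q=(\mathbf I-P)w^*$. Then $\|q\|\le1$, $Tq=0$ and $I[w_S^\dagger]=\|q\|_\Sigma^2$.

Let $\Pi$ be the spectral projection of $\Sigma$ onto the eigenvalues larger than $\Lambda/n$, and let $\Pi'=\mathbf I-\Pi$. Since $\operatorname{tr}\Sigma\le1$, the rank of $\Pi$ is at most $D$. Moreover,
$$n\|q\|_\Sigma^2\le n\|\Pi q\|_\Sigma^2+\Lambda. \tag{8}$$

**Step 1: the constant $1/4$.** We start with an estimate similar to the bias bound for ridge regression in Mourtada and Rosasco (2022). Fix a vector $v$ and put $t=(\mathbf I+n\Sigma)^{-1}v$. The vector $Tt$ lies in the span of the inputs and has mean $n\Sigma t=v-t$. Splitting into bias and variance,
$$\mathbb E\|(\mathbf I-P)v\|^2\le\mathbb E\|v-Tt\|^2\le\|t\|^2+n\,t^\top\Sigma t=v^\top(\mathbf I+n\Sigma)^{-1}v.$$
For $v=\Pi w^*$ the right side is at most $\|\Pi w^*\|^2/\Lambda$.

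Next, $\Pi(\mathbf I-P)\Pi'=\Pi(\frac12\mathbf I-P)\Pi'$ has operator norm at most $1/2$. Therefore
$$\|\Pi q\|\le\|(\mathbf I-P)\Pi w^*\|+\tfrac12\|\Pi'w^*\|.$$
The Minkowski and Cauchy–Schwarz inequalities now give
$$\mathbb E\|\Pi q\|^2\le\Big(\frac{\|\Pi w^*\|}{\sqrt\Lambda}+\frac{\|\Pi'w^*\|}2\Big)^2\le\frac1\Lambda+\frac14. \tag{9}$$

**Step 2: two matrix estimates.** Corollary 3.3 of Tropp (2012) states that
$$\mathbb E\operatorname{tr}\exp(H+X)\le\operatorname{tr}\exp(H+\log\mathbb E\,e^X)$$
for a fixed symmetric matrix $H$ and a random symmetric matrix $X$. If $0\preceq Y\preceq\mathbf I$ and $\gamma\in\mathbb R$, convexity gives $e^{\gamma Y}\preceq\mathbf I+(e^\gamma-1)Y$. By operator monotonicity of the logarithm, $\log\mathbb E\,e^{\gamma Y}\preceq(e^\gamma-1)\mathbb EY$. Apply these facts to one sample at a time, and use monotonicity of the trace exponential. For any fixed orthogonal projection $Q$ we obtain
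$$\mathbb E\operatorname{tr}\exp(H+\gamma\,QTQ)\le\operatorname{tr}\exp\big(H+(e^\gamma-1)\,nQ\Sigma Q\big), \tag{10}$$
where all matrices act on the range of $Q$.

Let $\alpha$ be the positive part of the largest eigenvalue of $\Pi\big((1-e^{-\theta})n\Sigma-\theta T\big)\Pi$. Use (10) with $Q=\Pi$, $\gamma=-\theta$ and $H=(1-e^{-\theta})n\Pi\Sigma\Pi$. The right side equals the rank of $\Pi$, so $\mathbb E\,e^\alpha\le D+1$. Since $r_+\le e^r$ for all real $r$,
$$\mathbb E\big(\alpha-\ln(D+1)\big)_+\le1. \tag{11}$$

Let $\beta=\|\Pi'T\Pi'\|$. The eigenvalues $\nu_j$ of $n\Pi'\Sigma\Pi'$ lie in $[0,\Lambda]$, and their sum is at most $\min\{n,d\Lambda\}\le D\Lambda$. Use (10) with $Q=\Pi'$, $\gamma=\theta^2$ and $H=0$, and subtract the trace of the identity from both sides. By convexity,
$$\mathbb E\,e^{\theta^2\beta}-1\le\sum_j\big(\exp(\nu_je^{\theta^2})-1\big)\le D\big(\exp(\Lambda e^{\theta^2})-1\big).$$
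Jensen's inequality then gives
$$\mathbb E\beta\le\frac{\ln D+\Lambda e^{\theta^2}}{\theta^2}. \tag{12}$$

**Step 3: conclusion.** We have $\langle\Pi q,x_i\rangle=-\langle\Pi'q,x_i\rangle$ for every $i$. Hence $(\Pi q)^\top T\,\Pi q=(\Pi'q)^\top T\,\Pi'q\le\beta$. By the definition of $\alpha$,
$$(1-e^{-\theta})\,n\|\Pi q\|_\Sigma^2\le\alpha\|\Pi q\|^2+\theta\beta\le\ln(D+1)\|\Pi q\|^2+\big(\alpha-\ln(D+1)\big)_++\theta\beta.$$
Take expectations, insert (9), (11) and (12), and combine the result with (8). ∎

## B Lower Bounds for Kernel Interpolation

Lemma 11 holds in any Hilbert space, so it applies to standard kernels.

**Proposition 13 (Gaussian kernel).** Let $K(x,x')=e^{-\|x-x'\|^2}$ on $\mathbb R^m$. Let $n\ge4$ and $k=\min\{m,\lfloor\log_4n\rfloor\}$. There are an input distribution and a target of unit RKHS norm for which minimum norm interpolation of $n$ noiseless samples has expected risk at least $\sqrt k/(26n)$.

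*Proof.* Put $\rho=(2k)^{-1/2}$ and choose $h>0$ with $e^{-h^2}=\rho$. The kernel matrix of the $N=2^k$ points of $\{0,h\}^k\times\{0\}^{m-k}$ is the $k$-th tensor power of $\left(\begin{smallmatrix}1&\rho\\\rho&1\end{smallmatrix}\right)$. The sign vector $(1,-1)^{\otimes k}$ is an eigenvector with eigenvalue $\varepsilon=(1-\rho)^k$, and
$$\operatorname{tr}(\mathbf K^{-1})/N=(1-\rho^2)^{-k}\le2.$$

Since $\rho\le2^{-1/2}$, we have $\rho\le-\ln(1-\rho)\le2\rho$. Thus $L=\ln(1/\varepsilon)$ lies between $\sqrt{k/2}$ and $\sqrt{2k}\le2^k$. It follows that $\pi=1-e^{-L/n}$ satisfies $N\pi\le4^k/n\le1$ and $\pi\ge L/(2n)$.

Take the target $v$ of Lemma 11. Give each vertex mass $\pi$, and put the remaining mass at one further point. As that point moves to infinity, the kernel matrix of all $N+1$ points tends to the invertible matrix $\operatorname{diag}(\mathbf K,1)$. The expected risk is continuous in this matrix, so it tends to
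$$\pi\,\mathbb E R\ge\frac\pi9\ge\frac{\sqrt k}{18\sqrt2\,n}>\frac{\sqrt k}{26\,n}.$$
A sufficiently distant point therefore proves the claim. ∎

So far the hard distribution has depended on $n$. This dependence can be removed at an arbitrarily small cost in the rate.

**Proposition 14 (A fixed distribution).** Let $a_n\to0$. There are a distribution on the unit ball of $\ell^2$ and a target $w^*$ with $\|w^*\|\le1$ such that $\mathbb E\,I[w_S^\dagger]\ge a_n\ln n/n$ for infinitely many $n$.

*Proof.* Choose $n_1<n_2<\dots$ so large that $a_{n_l}\le4^{-l}/5$, and that the configuration (5) with $D=n=n_l$ satisfies
$$N\pi\le2^{-l},\qquad\pi\,\mathbb ER\ge\frac{\ln n_l}{5n_l}.$$
This is possible by (6). Place these configurations in mutually orthogonal subspaces, keep their masses, and put the remaining mass at zero. Let $v_l$ be the unit vector of Lemma 11 for the $l$-th configuration, and take $w^*=\sum_l2^{-l}v_l$.

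The projection $P$ acts separately on each subspace. At sample size $n_l$, the $l$-th subspace alone therefore contributes at least $4^{-l}\ln n_l/(5n_l)$ to the expected risk. ∎
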